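# An Elliptic Dotsenko-Fateev Integral and its Duality with the Selberg Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-species integral of Dotsenko & Fateev, which underlies the supersymmetric integrals of random-matrix theory, is extended to the level of the elliptic Selberg integral. The new integral couples $m$ variables with bases $(p,q)$ to $n$ variables with bases $(p,t)$. For $|t|<|q|^n$, and with the other parameters in an explicit range, we prove (i) its evaluation as a product of elliptic gamma functions, (ii) a transformation of its eight-parameter extension, and (iii) a duality which reduces certain $N$-dimensional elliptic Selberg integrals to a two-species integral of fixed dimension $m+n$. At $p=0$, all moments of the two-species power sums are those of the Koornwinder weight, continued to $t^N=t^mq^{-n}$.

PACS numbers: 02.30.Gp, 02.30.Ik, 02.10.Yn  January 2027

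# 1 The Dotsenko-Fateev Problem with Elliptic Weights

## 1.1 Background

Averages over large random matrices often reduce to integrals over a few variables of two different kinds. Examples are the S-matrix correlator of the Gaussian orthogonal ensemble [1] and the density correlator of the Calogero-Sutherland model [2]. Forrester & Zuk [3] recognized in both the weight of Dotsenko & Fateev (DF) [4],

$$
\prod_{i=1}^m x_i^\alpha(1-x_i)^\beta\prod_{j=1}^n|y_j|^{-\alpha/\rho}|1-y_j|^{-\beta/\rho}\cdot
\frac{\prod_{i<i'}|x_i-x_{i'}|^{2\rho}\prod_{j<j'}|y_j-y_{j'}|^{2/\rho}}{\prod_{i,j}(x_i-y_j)^2}. \tag{1.1}
$$

Its integral is a product of gamma functions, and for $n=0$ it is the Selberg integral. Forrester & Zuk computed its first moment by the method of Aomoto [5], and asked for a systematic treatment of such moments.

The one-species theory extends far beyond Selberg's formula (see Ref. [6]). It includes Gustafson's integral [7], which normalizes the Koornwinder polynomials [8], and the elliptic Selberg integral. The latter was found in one dimension by Spiridonov [9], proposed in general by van Diejen & Spiridonov [10], and proved by Rains [11], along with its $E_7$ symmetry. Its later extensions and interpretations [12, 13] use a single pair of bases.

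Less is known for two species. The weight (1.1) belongs to the deformed root system $BC(m,n)$ [14, 15]. The corresponding difference operators and their formal weights were studied by Atai [16], and in type $A$ there is an orthogonality relation on nested circles [17]. Similar integrands describe intersecting defects in gauge theory [18]. We know of no evaluation of a two-species integral at the level of Gustafson's formula or above it. Here we provide one, determine the moments at Gustafson's level, and obtain an exact elliptic counterpart of the reduction from many variables to a few.

## 1.2 Elliptic Dotsenko-Fateev Integrals

Let $0<|p|,|q|,|t|<1$, with $\sqrt q$ and $\sqrt t$ fixed. We write

$$
(x;q)=\prod_{k\ge0}(1-xq^k),\qquad (x;p,q)=\prod_{j\geq 0}(xp^j;q),
$$
$$
\theta(x)=(x;p)(p/x;p),\qquad \Gamma_q(x)=\frac{(pq/x;p,q)}{(x;p,q)} .
$$

Thus $\Gamma_q(qx)=\theta(x)\Gamma_q(x)$ and $\Gamma_q(x)\Gamma_q(pq/x)=1$. A factor containing exponents $\pm1$ stands for the product over all choices of sign, and $\oint$ denotes the average over the unit torus.

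The elliptic Selberg weight with parameters $c=(c_r)$ is

$$
\Delta_N(z;c;q,t)=\frac{[(p;p)(q;q)\Gamma_q(t)]^N}{2^NN!}\prod_{i<j}\frac{\Gamma_q(tz_i^{\pm1}z_j^{\pm1})}{\Gamma_q(z_i^{\pm1}z_j^{\pm1})}\prod_{i=1}^N\frac{\prod_r\Gamma_q(c_rz_i^{\pm1})}{\Gamma_q(z_i^{\pm2})}. \tag{1.2}
$$

For $2M+6$ parameters with $t^{2N-2}\prod_r c_r=(pq)^{M+1}$, let $S_N(c;q,t)$ be the meromorphic continuation of $\oint\Delta_N$ from $|c_r|<1$.

Now fix integers $m,n\ge0$ and put

$$
T=t^mq^{-n},\qquad \kappa=\sqrt q/\sqrt t .
$$

We take $K=6$ or $8$ parameters $a_r$, together with partners $b_r$, subject to

$$
T^2\prod_{r=1}^Ka_r=t^2(pq)^{K/2-2},\qquad
a_rb_r=\begin{cases}\sqrt{qt},& r\le4,\\ p\sqrt{qt},& r\ge5.\end{cases} \tag{1.3}
$$

Throughout, $A=a_1a_2a_3a_4$ and $B=b_1b_2b_3b_4$. The elliptic DF integral is

$$
{\cal J}_{mn}(a)=\oint\Delta_m(z;a;q,t)\,G(z),\qquad
G(z)=\int\frac{\Delta_n(w;b;t,q)}{\prod_{i,j}\theta(\kappa z_i^{\pm1}w_j^{\pm1})}\prod_{j=1}^n\frac{dw_j}{2\pi iw_j}. \tag{1.4}
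$$

The inner contour depends on $z$. Since $1/\theta(x)=\Gamma_t(x)\Gamma_t(p/x)$, the inner integrand is a Selberg weight with four extra parameters for each $z_i$. It is balanced by Eq. (1.3), and we define

$$
G(z)=\prod_{i=1}^m(\kappa z_i)^{-2}\cdot S_n\Bigl(b,\ \bigl\{\kappa/z_i,\ 1/(\kappa z_i),\ p\kappa z_i,\ pz_i/\kappa\bigr\}_{i=1}^m;\ t,q\Bigr). \tag{1.5}
$$

In particular, the contour encloses $\kappa/z_i$ but not $\kappa z_i$. We work in the range

$$
|pq|<|t|<|a_r|<|q|^n\quad(r\le4),\qquad |pq|<|a_r|<1\quad(r\ge5). \tag{1.6}
$$

Section 1.3 shows that the outer integrand is then regular on the torus. All identities below are identities of meromorphic functions of the parameters.

The results involve the products

$$
\Pi(x,y)=\prod_{i=0}^{m-1}\Gamma_q(t^ix)\prod_{j=0}^{n-1}\Gamma_t(t^{-m}q^jy),\qquad \Pi_{rs}=\Pi(a_ra_s,b_rb_s),
$$
$$
{\cal R}_{mn}(a)=\bigl(q^{2n-3}t^{-3m-1}B^2\bigr)^{mn}\,\Pi(t,q)\prod_{1\le r<s\le6}\Pi_{rs}. \tag{1.7}
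$$

**Theorem 1 (evaluation).** *For $K=6$, under conditions (1.3) and (1.6),*

$$
{\cal J}_{mn}(a)={\cal R}_{mn}(a). \tag{1.8}
$$

For $n=0$ this is the elliptic Selberg integral.

**Theorem 2 (transformation).** *Let $K=8$ and $I=\{1,2,7,8\}$. Put $a_r'=va_r$ for $r\in I$ and $a_r'=a_r/v$ otherwise, where $v^2=pqt/(Ta_1a_2a_7a_8)$. If $a$ and $a'$ both satisfy (1.3) and (1.6), then*

$$
{\cal J}_{mn}(a)=\bigl(t^{m-1}q^{-n-1}A\bigr)^{-mn}\prod_{\substack{r<s\\ r,s\in I}}\Pi_{rs}\prod_{\substack{r<s\\ r,s\notin I}}\Pi_{rs}\cdot{\cal J}_{mn}(a'). \tag{1.9}
$$

**Theorem 3 (duality).** *Let $K=8$, assume (1.3) and (1.6), and suppose that $a_7a_8=pq\,t^{-N}$ for an integer $N\ge0$. Put $c_r=ua_r$ for $r\le6$ and $c_r=a_r/u$ for $r=7,8$, where $u^2=Tt^{-N}$. Then*

$$
\frac{S_N(c;q,t)}{{\cal R}_{N0}(c)}=\prod_{k=1}^N\prod_{j=0}^{n-1}\bigl(-t^{m-1-k}q^{j-2n}A\bigr)\cdot\frac{{\cal J}_{mn}(a)}{{\cal R}_{mn}(a)}. \tag{1.10}
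$$

On the left, $c_7$ and $c_8$ insert the factor $\prod_i\Gamma_q(c_7z_i^{\pm1})/\Gamma_q(Tc_7z_i^{\pm1})$. For $t=q^\rho$, this is the elliptic analogue of a characteristic polynomial raised to the power $n-m\rho$. Classical averages of this kind are treated in Refs. [19, 20].

At $p=0$ we have $\theta(x)=1-x$ and $\Gamma_q(x)=1/(x;q)$. There we keep only $a_1,\dots,a_4$, with $a_rb_r=\sqrt{qt}$ and no balancing condition. Let $\Lambda={\mathbb C}[P_1,P_2,\dots]$, with $\deg P_k=k$. Its elements are evaluated at the two-species power sums

$$
P_k=\sum_{i=1}^m(z_i^k+z_i^{-k})-\frac{q^{k/2}-q^{-k/2}}{t^{k/2}-t^{-k/2}}\sum_{j=1}^n(w_j^k+w_j^{-k}). \tag{1.11}
$$

For $f\in\Lambda$, let $G[f]$ and $J_{mn}[f]$ be the integrals (1.4) at $p=0$ with $f$ inserted. Here $G[f]$ is continued from the region of large $|z_i|$ and $|b_r|<1$, where its contour is the unit circle.

**Theorem 4 (moments at $p=0$).** *There is a linear functional ${\cal M}_T$ on $\Lambda$, with ${\cal M}_T(1)=1$ and values rational in $\sqrt q,\sqrt t,a_r,T$, such that for all $m,n$ and $|t|<|a_r|<|q|^n$,*

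$$
J_{mn}[f]=R_{mn}\,{\cal M}_T(f),\qquad T=t^mq^{-n}, \tag{1.12}
$$

*where*

$$
\begin{aligned}
R_{mn}=\bigl(q^{2n-3}t^{-3m-1}B^2\bigr)^{mn}&\prod_{i=0}^{m-1}\frac{(t^{m-1+i}q^{-2n}A;q)}{(t^{i+1};q)\prod_{r<s}(t^ia_ra_s;q)}\\
\cdot&\prod_{j=0}^{n-1}\frac{(t^{-m}q^{n-1+j}B;t)}{(t^{-m}q^{j+1};t)\prod_{r<s}(t^{-m}q^jb_rb_s;t)} .
\end{aligned} \tag{1.13}
$$

The case $n=0$ identifies ${\cal M}_T$ with the virtual Koornwinder integral of Rains [21]. His lifted Koornwinder polynomials, evaluated at (1.11), are therefore orthogonal for the two-species integral, with the norms that he computed.

Theorem 4 is proved in Chapter 2, and Theorems 1–3 are deduced from it in Chapter 3.

## 1.3 Rains' Results

We use two facts from Ref. [11]. The first (Section 9 there) is Eq. (1.9) for $n=0$. The second (Section 10 there) is that

$$
\prod_{l=0}^{N-1}\prod_{r<s}(t^lc_rc_s;p,q)\cdot S_N(c;q,t) \tag{1.14}
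$$

is holomorphic in $p,q,t$ and all non-zero balanced $c$. The second fact has three consequences.

*(i) Regularity on the torus.* Let $n\geq1$. The poles of $G$ lie on $cc'q^lp^jt^k=1$, with $0\le l<n$ and $j,k\ge0$, where $c,c'$ are two entries of the list in Eq. (1.5). For $|z_i|=1$ in the range (1.6), every product $cc'$ other than $b_rb_s$ has modulus less than one, except

$$
\frac{q}{a_rz_i}\quad(r\le4),\qquad \frac{q}{tz_iz_{i'}},\qquad \frac1{z_iz_{i'}} .
$$

The first two keep a modulus greater than one when multiplied by $q^l$. Their modulus falls below one when they are multiplied by $p$ or $t$. The third gives at most a double pole at $z_iz_{i'}=1$, where $\Delta_m$ has a double zero. Hence $\Delta_mG$ is regular on the torus, and ${\cal J}_{mn}$ is meromorphic in the range (1.6).

After the constraints are solved, the range of each theorem is logarithmically convex, and so connected. It suffices to prove each theorem on an open subset of its range.

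*(ii) The limit $p\to0$.* Put $p=\varepsilon^2$ and $c_r=\varepsilon^{e_r}\hat c_r$, with $e_r\in\{0,1,2\}$ chosen so that the balancing condition does not involve $\varepsilon$. If the parameters with $e_r=0$ lie in the unit disc, then $S_N$ is a torus integral for small $\varepsilon$, and is holomorphic at $\varepsilon=0$. The negative Laurent coefficients of (1.14) thus vanish on an open set of $\hat c$, and hence identically. So (1.14) is holomorphic at $\varepsilon=0$ for all $\hat c$. Expansions in $\varepsilon$ may therefore be computed on the torus and then continued.

*(iii) Polynomial insertions.* The pair of parameters $ty,\ pt/y$ inserts $\prod_j\theta(yw_j^{\pm1})$ into the inner integral. At $p=0$, products of such factors with small $y$ span all Laurent polynomials invariant under permutations and inversions of the $w_j$. Balancing is restored by two parameters of order $\varepsilon$, which drop out at $\varepsilon=0$. By (ii), $G[f]$ has no poles beyond those allowed by (1.14) at $p=0$, counting multiplicity. Thus (i) applies to $J_{mn}[f]$ as well.

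# 2 The Trigonometric Integral

In this chapter $p=0$. We take $0<q<1$, $q^5\le|b_r|\le q$ and $t>0$ sufficiently small, so that $|a_r|$ is of order $t^{1/2}$. The required smallness is locally uniform in $q$. Theorem 4 then follows in its full range by analytic continuation.

## 2.1 A Separation of Scales

We shall meet inner integrals which are not of Selberg type. A rough description of their singularities will suffice.

**Lemma 1.** *Let $0<g,t<1$. Suppose that $\Phi(x_1,\dots,x_N;c)$ is holomorphic in non-zero $x_j,c_l$ away from the hypersurfaces*

$$
\xi\xi'g^it^k=1,\qquad 0\le i\le i_0,\quad k\ge0. \tag{2.1}
$$

*Here each of $\xi,\xi'$ is some $c_l$ or $x_j^{\pm1}$, and $i\ge1$ if neither is a $c_l$. Then $\oint\Phi$, defined for $|c_l|<1$, continues holomorphically away from the hypersurfaces $c_lc_{l'}g^it^k=1$ with $0\le i\le3^Ni_0$ and $k\ge0$.*

*Proof.* The singular points in $x_N$ are $u^{\pm1}$, where $u=\xi g^it^k$, or $u=\pm(g^it^k)^{1/2}$ with $i\geq1$. Initially all $|u|<1$. The $x_N$-integral is continued by using a cycle which winds once about the origin and each $u$, and not about any $1/u$. Such a cycle exists, and can be kept locally fixed, unless some $uu'=1$. That equation, squared if necessary, has the form (2.1) with $i_0$ replaced by $3i_0$. We now repeat the argument for the remaining variables. ∎

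In our applications $g=q$ or $\sqrt q$. Each $c_l$ equals $b_r$ or $t^{\pm1/2}/z_i$, up to a bounded power of $q$. Consider the shell

$$
q\le t^{1/4}|z_i|\le q^{-1}. \tag{2.2}
$$

Up to factors bounded above and below, a $z$-dependent monomial $c_lc_{l'}g^it^k$ has modulus $t^\nu$ there, with $\nu\in\frac14{\mathbb Z}$ and $\nu\notin{\mathbb Z}$. For small $t$ it cannot equal one. All our inner integrals are therefore holomorphic in the shell. So is $\Delta_m$, because $a_rz_i^{\pm1}$ and $tz_i^{\pm1}z_{i'}^{\pm1}$ are small.

The poles listed in Section 1.3 also show that $\Delta_mG[f]$ is regular on every torus $|z_i|=r$ with $1\le r\le t^{-1/4}$. We may thus take the outer integral over $|z_i|=t^{-1/4}$, and then rescale each $z_i$ by $q^{\pm1}$ or $q^{\pm1/2}$ without crossing a pole.

## 2.2 The Method of Aomoto

Put $\langle u,v\rangle=u+u^{-1}-v-v^{-1}$. Then

$$
\theta(\kappa z^{\pm1}w^{\pm1})=\kappa^2\langle\kappa z,w\rangle\langle z/\kappa,w\rangle=\kappa^2\langle\kappa w,z\rangle\langle w/\kappa,z\rangle .
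$$

We introduce

$$
\phi(y)=\frac{\prod_{r=1}^4(1-a_ry/\sqrt q)}{(1-y^2)(1-y^2/\kappa^2)},\qquad
Y(y)=\prod_i\frac{\langle ty/\sqrt q,z_i\rangle}{\langle y/\sqrt q,z_i\rangle}\prod_j\frac{\langle\sqrt t\,y/q,w_j\rangle}{\langle\sqrt t\,y,w_j\rangle}.
$$

We have $Y(\pm\kappa)=1$. The expansions of $Y$ at $0$ and $\infty$ are, respectively,

$$
T^{-1}\exp\sum_{k\geq1}\frac{1-t^k}{k}P_k\Bigl(\frac y{\sqrt q}\Bigr)^k,\qquad
T\exp\sum_{k\geq1}\frac{1-t^{-k}}{k}P_k\Bigl(\frac{\sqrt q}y\Bigr)^k. \tag{2.3}
$$

Let $\tau_y$ be the substitution $P_k\mapsto P_k+(q^{k/2}-q^{-k/2})(y^k-y^{-k})$, and define

$$
{\cal D}f=\sum_{y_0=0,\infty,\pm\kappa}\ \mathop{\rm Res}_{y=y_0}\ \phi(y)Y(y)(\tau_yf-f)\frac{dy}y. \tag{2.4}
$$

By Eq. (2.3), this is an operator on $\Lambda$ which depends on $m,n$ only through $T$. We claim that

$$
J_{mn}[{\cal D}f]=0. \tag{2.5}
$$

The differential in Eq. (2.4) is regular at $y=\pm1$, since $\tau_{\pm1}f=f$. Hence $-{\cal D}f$ is the sum of its residues at $y=\sqrt q\,z_i^{\pm1}$ and $y=w_j^{\pm1}/\sqrt t$. The residue at $\sqrt q\,z_i$ is $V_i\,(f|_{z_i\to qz_i}-f)$, where

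$$
V_i=\frac{t-1}t\,\frac{\prod_r(1-a_rz_i)}{(1-z_i^2)(1-qz_i^2)}\prod_{i'\ne i}\frac{\langle tz_i,z_{i'}\rangle}{\langle z_i,z_{i'}\rangle}\prod_j\frac{\langle z_i/\kappa,w_j\rangle}{\langle\sqrt{qt}\,z_i,w_j\rangle}.
$$

Let $W$ be the full integrand of Eq. (1.4). In terms of $y=\sqrt q\,z_i$, the $z_i$-dependent part of $WV_i$ is

$$
\frac{(qy^{\pm2};q)}{\prod_r(\sqrt q\,a_ry^{\pm1};q)}\prod_{i'\neq i}\frac{(\sqrt q\,y^{\pm1}z_{i'}^{\pm1};q)}{(t\sqrt q\,y^{\pm1}z_{i'}^{\pm1};q)}\prod_j\frac1{\langle\sqrt t\,y^{\pm1},w_j\rangle}. \tag{2.6}
$$

This is invariant under $y\to1/y$. Therefore $h_i=WV_i\,(f|_{z_i\to qz_i}-f)$ is odd under $z_i\to1/(qz_i)$. The two residues belonging to $z_i$, multiplied by $W$, add up to $h_i-h_i|_{z_i\to z_i/q}$.

Because $a_rb_r=\sqrt{qt}$, the residue at $y=1/(\sqrt t\,w_j)$ is a constant times the same expression with $(z,a,q)$ and $(w,b,t)$ interchanged. Calling the resulting functions $k_j$, we obtain

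$$
-W\,{\cal D}f=\sum_i\bigl(h_i-h_i|_{z_i\to z_i/q}\bigr)+\sum_j\bigl(k_j-k_j|_{w_j\to w_j/t}\bigr). \tag{2.7}
$$

We first integrate over $w$, with all $|z_i|$ very large. The analogue of (2.6) shows that $k_j$ is regular for $1\le|w_j|\le1/t$, so the second sum contributes nothing. We then continue in $z$ to the shell (2.2). There the $w$-integral of $h_i$ is holomorphic, by (2.6) and Lemma 1. The first sum therefore vanishes on integrating over $z$, which proves Eq. (2.5).

Next, ${\cal D}1=0$, and ${\cal D}$ does not raise the degree. On the part of degree $d$, its leading term has the form $T^{-1}({\cal E}_0-AT^2{\cal E}_\infty)$, with matrices ${\cal E}_0,{\cal E}_\infty$ depending only on $q$ and $t$. For $n=0$ and $m=N\ge d$, the operator $T{\cal D}/(1-t)$ is Koornwinder's operator. Its eigenvalues in degree $d$ are [8]

$$
\sum_i\bigl[Aq^{-1}t^{2N-i-1}(q^{\lambda_i}-1)+t^{i-1}(q^{-\lambda_i}-1)\bigr],
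$$

where $\lambda$ runs over the partitions of $d$. For $d\geq1$ they are positive at $A=0$. So $\det({\cal E}_0-AT^2{\cal E}_\infty)$ is a non-zero polynomial in $AT^2$, and $\Lambda={\mathbb C}\oplus{\cal D}\Lambda$ for generic $AT^2$.

We define ${\cal M}_T$ by ${\cal M}_T(1)=1$ and ${\cal M}_T\circ{\cal D}=0$. These conditions determine each moment by a finite recursion, and Eq. (2.5) gives

$$
J_{mn}[f]=J_{mn}[1]\,{\cal M}_T(f). \tag{2.8}
$$

For example, with $e_k$ the elementary symmetric functions of the $a_r$,

$$
{\cal M}_T(P_1)=\frac{1-T}{1-t}\cdot\frac{e_1-e_3T/t}{1-AT^2/t^2}. \tag{2.9}
$$

## 2.3 An Integral Identity

It remains to find $J_{mn}[1]$. We adapt the double-integration argument of Refs. [7, 11]. The new ingredient is an operator which acts as a difference operator on one species and as an integral operator on the other.

Let

$$
D_N(v;c)=\frac{(t;t)^N}{2^NN!}\prod_{j<k}(v_j^{\pm1}v_k^{\pm1};t)\prod_{j=1}^N\frac{(v_j^{\pm2};t)}{\prod_l(c_lv_j^{\pm1};t)}.
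$$

For $2N+2$ parameters in the unit disc, Gustafson [7] gives

$$
\oint D_N(v;c)=\frac{(\prod_lc_l;t)}{\prod_{l<l'}(c_lc_{l'};t)}. \tag{2.10}
$$

By continuation, this holds for generic $c$ on a cycle separating the points $c_lt^k$ from their reciprocals.

**Lemma 2.** *For $2n+2$ parameters $|c_l|<1$ and $|z_i|>t^{-1/2}$,*

$$
\sum_{\sigma\in\{\pm1\}^m}\prod_i\frac{\prod_l(1-c_l\zeta_i/\sqrt t)}{1-\zeta_i^2}\prod_{i<i'}\frac{1-\zeta_i\zeta_{i'}/t}{1-\zeta_i\zeta_{i'}}\oint\frac{D_n(v;c)}{\prod_{i,j}(1-\zeta_iv_j^{\pm1}/\sqrt t)}
=\frac{(t^{-m}\prod_lc_l;t)}{\prod_{l<l'}(c_lc_{l'};t)}, \tag{2.11}
$$

*where $\zeta_i=z_i^{\sigma_i}$.*

*Proof.* Let $c$ be any generic list of parameters. Let $F(v)=F(1/v)$ be a rational function with generic poles, one of each reciprocal pair being enclosed by the cycle. With $x=z/\sqrt t$, we first show that

$$
\begin{aligned}
\lim_{u\to1/(xt)}&(xu;t)\prod_l(c_lx;t)(c_lu;t)\int D_{N+1}(v;c,x,u)\prod_jF(v_j)\\
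&=\sum_{\zeta=z,1/z}\frac{\prod_l(1-c_l\zeta/\sqrt t)}{1-\zeta^2}F(\sqrt t\,\zeta)\int D_N(v;c)\prod_j\frac{F(v_j)}{1-\zeta v_j^{\pm1}/\sqrt t}.
\end{aligned} \tag{2.12}
$$

The cycle $C'$ on the right encloses $1/x$ and $1/(xt)$, but not $x$ or $xt$.

The cycle on the left is $C'$ together with small circles about these four points, and $C'$ is not pinched in the limit. Consider the number of variables placed on small circles. The term with none is killed by $(xu;t)\to0$. Terms with two or more vanish, because of the factor $(v_j^{\pm1}v_k^{\pm1};t)$. By symmetry, the remaining terms are $2(N+1)$ times the residues at $v_{N+1}=x$ and $v_{N+1}=xt$.

After multiplication by the prefactor in Eq. (2.12), the coefficients of these residues are

$$
\frac{(x^{-2};t)}{(u/x;t)}\prod_l\frac{(c_lu;t)}{(c_l/x;t)},\qquad
\frac{1-xu}{(1-1/t)(1-x^2t)}\,\frac{((xt)^{-2};t)}{(u/(xt);t)}\prod_l\frac{(1-c_lx)(c_lu;t)}{(c_l/(xt);t)} .
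$$

They tend to the coefficients in Eq. (2.12) for $\zeta=1/z$ and $\zeta=z$, respectively. In each case, the factor $(v_{N+1}^{\pm1}v_j^{\pm1};t)/[(xv_j^{\pm1};t)(uv_j^{\pm1};t)]$ tends to $1/(1-\zeta v_j^{\pm1}/\sqrt t)$. This proves Eq. (2.12).

Now take Eq. (2.10) with $N=n+m$, and apply Eq. (2.12) for $z_1,\dots,z_m$ in turn. For $i<i'$, step $i$ produces the factor $(1-\zeta_iz_{i'}^{\pm1}/t)$. Step $i'$ produces $1/[(1-\zeta_i\zeta_{i'})(1-\zeta_i/(t\zeta_{i'}))]$ through $F$. Their product is the two-body factor in Eq. (2.11). Under the stated inequalities, the final cycle can be taken to be the unit circle. ∎

## 2.4 The Normalization

Put $a'=(\sqrt q\,a_1,\sqrt q\,a_2,a_3/\sqrt q,a_4/\sqrt q)$ and $b'_r=\sqrt{qt}/a'_r$. We assume that both $b$ and $b'$ lie in the range of this chapter. We shall derive the recurrence

$$
E(a_1a_2)\,J_{mn}[1](a)=E(a_3'a_4')\,J_{mn}[1](a'),\qquad E(x)=x^m\frac{(t/(Tx);t)}{(t/x;t)}. \tag{2.13}
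$$

Apply Lemma 2 with the parameters $b_1',b_2'$ and $\sqrt q\,w_j,\ \sqrt q/w_j$ for $j=1,\dots,n$. Multiply by $D_n(w;b_3,b_4)/\prod_{i,j}\theta(\kappa z_i^{\pm1}w_j^{\pm1})$ and integrate over $w$. The right-hand side rebuilds $\Delta_n(w;b;t,q)$. On the left, the factors $(1-\kappa\zeta_iw_j^{\pm1})$ cancel half of the coupling. With $\zeta_i'=\sqrt q/\zeta_i$, we find

$$
E(a_1a_2)\,\Delta_m(z;a;q,t)\,G[1](z)=C_m\sum_\sigma U_\sigma H_\sigma , \tag{2.14}
$$

where $C_m$ depends only on $m,q,t$, and

$$
U_\sigma=\prod_i\frac{(\zeta_i^2;q)(\zeta_i'^2;q)}{\prod_r(a_r\zeta_i;q)(a_r'\zeta_i';q)}\prod_{i<k}\frac{(\zeta_i\zeta_k;q)(\zeta_i'\zeta_k';q)((\zeta_i/\zeta_k)^{\pm1};q)}{(t\zeta_i\zeta_k;q)(t\zeta_i'\zeta_k';q)(t(\zeta_i/\zeta_k)^{\pm1};q)},
$$
$$
H_\sigma=\oint\!\!\oint\frac{D_n(v;b_1',b_2')\,D_n(w;b_3,b_4)}{\prod_{j,k}(\sqrt q\,v_j^{\pm1}w_k^{\pm1};t)\prod_{i,j}(1-\zeta_iv_j^{\pm1}/\sqrt t)(1-\zeta_i'w_j^{\pm1}/\sqrt t)} .
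$$

In forming $U_\sigma$ we used $b_r'/\sqrt t=1/a_r$ for $r=1,2$, together with

$$
a_1a_2\frac{(1-\zeta/a_1)(1-\zeta/a_2)}{1-\zeta^2}=-\frac{(1-a_1/\zeta)(1-a_2/\zeta)}{1-\zeta^{-2}} .
$$

The product $U_\sigma H_\sigma$ is invariant under the simultaneous interchange

$$
\zeta\leftrightarrow\zeta',\qquad v\leftrightarrow w,\qquad (a_1,a_2,a_3,a_4)\leftrightarrow(a_3',a_4',a_1',a_2').
$$

So the counterpart of Eq. (2.14) for $a'$, at a point $z'$, consists of the same terms evaluated at $z_i=q^{\sigma_i/2}z_i'$. By Lemma 1 with $g=\sqrt q$, each term continues holomorphically to the shell (2.2). The rescaling therefore does not change its integral, and Eq. (2.13) follows.

The product $R_{mn}$ obeys the same recurrence. Indeed, only the pairs $(1,2)$ and $(3,4)$ are affected. Replacing $x=a_ra_s$ by $qx$ multiplies the factors belonging to that pair by

$$
\prod_{i=0}^{m-1}(1-t^ix)\cdot\frac{(t/(Tx);t)}{(t^{1-m}/x;t)}=(-1)^mt^{m(m-1)/2}E(x).
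$$

Hence $\chi=J_{mn}[1]/R_{mn}$ is invariant under $a\mapsto a'$, and under the same step for any other pairing of the indices.

Fix a generic $B$ with $|B|=q^{12}$, and write $|b_r|=q^{3+u_r}$, so that $\sum u_r=0$. The function $\chi$ is holomorphic near the compact set $\sum u_r^2\le1$. Since $\sum_ru_r^2=\sum_{s=2}^4(u_1+u_s)^2$, each boundary point has a pair with $u_r+u_s>1/2$. The corresponding step lowers $\sum u_r^2$ by $2(u_r+u_s)-1>0$. Thus $|\chi|$ attains its maximum in the interior, and $\chi$ depends on $B$ alone.

We find its value by induction on $n$. For $n=0$, Eq. (1.13) is Gustafson's Selberg-type integral [7], so $\chi=1$. For $n\ge1$, we continue at fixed $B$ to $b_3b_4\to1$, with $|b_3|$ slightly greater than one.

For large $z$, the pole of $G[1]$ comes from a single $w_j$ at $b_3^{\pm1}$. Double residues vanish as in Lemma 2. Therefore

$$
\lim\,(b_3b_4;t)\,G[1](z)=\frac{C\,\tilde G(z)}{\prod_i\theta(\kappa z_i^{\pm1}b_3^{\pm1})},\qquad
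C=\frac1{(q;t)(b_1b_3^{\pm1};t)(b_2b_3^{\pm1};t)},
$$

where $\tilde G$ has $n-1$ variables and parameters $(b_1,b_2,qb_3,qb_4)$. By Section 1.3 the pole is simple, and after multiplication by $\Delta_m$ the limit is uniform on the unit torus. At $b_3b_4=1$ we also have

$$
\theta(\kappa z^{\pm1}b_3^{\pm1})=(q/t)^2(1-a_3z^{\pm1}/q)(1-a_4z^{\pm1}/q).
$$

It follows that

$$
\lim\,(b_3b_4;t)\,J_{mn}[1](a)=(t/q)^{2m}\,C\,J_{m,n-1}[1](\tilde a),\qquad \tilde a=(a_1,a_2,a_3/q,a_4/q). \tag{2.15}
$$

On the other hand, cancelling common factors in Eq. (1.13) gives

$$
\lim\frac{(b_3b_4;t)R_{mn}(a)}{C\,R_{m,n-1}(\tilde a)}=\Bigl(\frac{B^2}{qt^{3m+1}}\Bigr)^m\prod_{i=1}^m\prod_\xi\frac{1-t^i/\xi}{1-\xi/t^i},
$$

where $\xi$ runs over $1,\ q,\ b_1b_3,\ b_1/b_3,\ b_2b_3,\ b_2/b_3$. Each quotient equals $-t^i/\xi$, and the six values of $\xi$ have product $qB^2$. The expression is thus $(t/q)^{2m}$. Comparison with Eq. (2.15) gives $\chi=1$. Together with Eq. (2.8), this proves Theorem 4.

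# 3 The Elliptic Integral

Rains [22] continued elliptic Selberg integrals in the dimension, as formal series in $p^{1/2}$. We show that the two-species integral realizes such a series at $t^N=t^mq^{-n}$. One-species identities can then be transferred to it.

We set $p=\varepsilon^2$, and take $a_r$ of order one for $r\le4$ and of order $\varepsilon$ for $r\ge5$. For a quantity $x=\varepsilon^e\hat x$ with $e\in\{0,1,2\}$, we put $\eta(x)=\varepsilon$ if $e=1$ and $\eta(x)=p$ otherwise. Note that $\hat a_r\hat b_r=\sqrt{qt}$ for every $r$. A subscript $0$ denotes the value at $\varepsilon=0$.

## 3.1 Expansion in the Nome

Write ${\rm Exp}[F]=\exp\sum_{k\geq1}F_k/k$. Here $F_k$ arises from $F$ by raising every variable to the $k$th power and replacing $P_j$ by $P_{jk}$. The product defining $\Gamma_q$ gives

$$
\frac{\Gamma_q(x)}{\Gamma_q(x)_0}={\rm Exp}\Bigl[\frac{\eta(x)(\hat x-q/\hat x)}{(1-p)(1-q)}\Bigr], \tag{3.1}
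$$

where $\Gamma_q(x)_0$ equals $1/(\hat x;q)$, $1$ or $(q/\hat x;q)$ for $e=0,1,2$, respectively.

Let $Z_k=\sum_i(z_i^k+z_i^{-k})$, and define $W_k$ likewise. The sum of all the monomials $z_i^{\pm1}z_j^{\pm1}$ with $i<j$ is $\frac12(Z_1^2-Z_2)-m$. The constant $-m$ is absorbed by the prefactor in Eq. (1.2). Thus $\Delta_m/(\Delta_m)_0={\rm Exp}[\omega(Z)]$, where

$$
\omega(P)=\frac{P_1\sum_r\eta(a_r)(\hat a_r-q/\hat a_r)-\frac p2\bigl[(1-t)(1+\kappa^2)P_1^2+(1+t)(1-\kappa^2)P_2\bigr]}{(1-p)(1-q)} . \tag{3.2}
$$

Write Eq. (1.11) as $P_k=Z_k-\mu_kW_k$. Interchanging $(z,a,q)$ with $(w,b,t)$ turns $\omega(Z)$ into $\omega$ evaluated at $P_k=-\mu_kW_k$. The coupling contributes $p(\kappa+\kappa^{-1})Z_1W_1/(1-p)$, which is exactly the cross term arising from $P_1^2$. The full integrand is therefore its value at $p=0$ times ${\rm Exp}[\omega(P)]$.

Each coefficient of this series in $\varepsilon$ lies in $\Lambda$. Theorem 4 and Section 1.3(ii) now give

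$$
{\cal J}_{mn}(a)=R_{mn}\,\Psi(T;a),\qquad \Psi(T;a)={\cal M}_T\bigl({\rm Exp}[\omega(P)]\bigr). \tag{3.3}
$$

The coefficients of $\Psi$ are rational in $T$ and $\hat a$, and do not otherwise involve $m,n$. For $n=0$, Eq. (3.3) holds for $S_m$ at all generic parameters, again by Section 1.3(ii).

The products behave in the same way. Define

$$
\gamma(x)={\rm Exp}\Bigl[-\frac{\eta(x)(\hat x+qt/\hat x)}{(1-p)(1-q)(1-t)}\Bigr],
$$

so that $\gamma(pqt/x)=\gamma(x)$. If $x$ and $y$ have the same order and $\hat x\hat y=qt$, then summing the geometric progressions from Eq. (3.1) gives

$$
\frac{\Pi(x,y)}{\Pi(x,y)_0}=\frac{\gamma(Tx)}{\gamma(x)}. \tag{3.4}
$$

## 3.2 Two Symmetries

Let $K=8$, with $T$ a free variable subject to Eq. (1.3). We consider

$$
\tilde\Psi(T;a)=\Psi(T;a)\prod_{1\le r<s\le8}\gamma(a_ra_s).
$$

*First symmetry.* The series $\tilde\Psi$ is invariant under the map $a\mapsto a'$ of Theorem 2.

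For $T=t^N$, we divide Rains' transformation by its value at $\varepsilon=0$ and obtain

$$
\Psi(T;a)=\Psi(T;a')\prod\frac{\gamma(Ta_ra_s)}{\gamma(a_ra_s)}. \tag{3.5}
$$

The product runs over the pairs within $I$ and within its complement. Each coefficient of Eq. (3.5) is an identity of rational functions which holds for infinitely many $T$, and hence for all $T$. If $\{r,s,r',s'\}$ is $I$ or its complement, then $Ta_ra_sa'_{r'}a'_{s'}=pqt$, so that $\gamma(Ta_ra_s)=\gamma(a'_{r'}a'_{s'})$. The mixed products $a_ra_s$ are unchanged. This proves the invariance.

*Second symmetry.* The series $\tilde\Psi$ is invariant under

$$
T^*=Ta_1a_2/t,\qquad a_1^*=t/a_2,\qquad a_2^*=t/a_1, \tag{3.6}
$$

with the other parameters fixed. The underlying symmetry of ${\cal M}_T$ is due to Rains [21], and can be read off from Eq. (2.4). Put

$$
\delta_k=\frac{(a_1^*)^k+(a_2^*)^k-a_1^k-a_2^k}{1-t^k}.
$$

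Perform the replacement (3.6) together with $P_k\mapsto P_k+\delta_k$. By Eq. (2.3), both expansions of $\phi Y$ are multiplied by $t/(a_1a_2)$, as are the residues of $\phi$ at $\pm\kappa$. The uniqueness of ${\cal M}_T$ then gives ${\cal M}^*(f(P))={\cal M}(f(P+\delta))$.

Now let $d=(1-t)\delta_1$ and $d'=a_1^*a_2^*-a_1a_2$. We substitute into Eq. (3.2), using

$$
(1-t^2)\delta_2=d\,(a_1^*+a_2^*+a_1+a_2)-2d',\qquad q/a_1+q/a_2=\kappa^2(a_1^*+a_2^*).
$$

The terms in $P$ cancel, and we are left with

$$
\omega^*(P+\delta)-\omega(P)=\frac{d\sum_{r\ge3}\eta(a_r)(\hat a_r-q/\hat a_r)+p(1-\kappa^2)d'}{(1-p)(1-q)(1-t)} .
$$

The Exp of this expression is $\prod_{r<s}\gamma(a_ra_s)/\gamma(a_r^*a_s^*)$, which proves the invariance.

## 3.3 Transformation and Duality

By Eqs. (3.3)–(3.5), the ratio of the two sides of Eq. (1.9) is independent of $\varepsilon$. We need only compare them at $\varepsilon=0$. There $(\Pi_{rs})_0=1$ for $r\le4<s$, while

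$$
\frac{R_{mn}(a)}{R_{mn}(a')}=\Bigl(\frac{\Pi_{12}\Pi_{34}}{\Pi'_{12}\Pi'_{34}}\Bigr)_0 .
$$

With $x=a_1'a_2'$ we have $a_7a_8=pqt/(Tx)$, and so

$$
(\Pi_{78}\Pi'_{12})_0=\prod_{i=0}^{m-1}\frac{(t^iq^{-n}x;q)}{(t^ix;q)}\prod_{j=1}^n\frac{(tq^j/x;t)}{(t^{1-m}q^j/x;t)}=\prod_{i=0}^{m-1}\prod_{j=1}^n(-t^iq^{-j}x).
$$

The same holds for $(\Pi_{56}\Pi'_{34})_0$, with $x=a_3'a_4'$. The two monomials multiply to $(t^{m-1}q^{-n-1}A)^{mn}$. This proves Theorem 2.

For Theorem 3, put $T'=t^N$, so that $a_7a_8=pq/T'$. We apply the first symmetry, then the second, and then the first again:

1. The first step has $v^2=tT'/(Ta_1a_2)$.
2. The second step then replaces $T$ by $T'$, and multiplies the first two parameters by $u^2=T/T'$.
3. In the third step, the scale factor can be taken as $1/(uv)$.

The outcome is $\tilde\Psi(T;a)=\tilde\Psi(T';c)$.

We have $\gamma(a_7a_8)=\gamma(tT')$ and $\gamma(c_7c_8)=\gamma(tT)$. Also, $Ta_ra_s=T'c_rc_s$ for $r<s\le6$, and $a_ra_s=c_rc_s$ for $r\le6<s$. By Eq. (3.4), the identity can therefore be written as

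$$
\Psi(T;a)\,\frac{{\cal R}_{mn}(a)_0}{{\cal R}_{mn}(a)}=\Psi(T';c)\,\frac{{\cal R}_{N0}(c)_0}{{\cal R}_{N0}(c)} .
$$

It again suffices to check Eq. (1.10) at $\varepsilon=0$. The quantity $X=AT^2/t$ is the same for both integrals, and Eq. (1.3) gives $a_5a_6=pqtT'/X$. The products $R_{mn}$ and ${\cal R}_{mn}(a)_0$ differ only in their numerators, and we find

$$
\Bigl(\frac{{\cal J}_{mn}}{{\cal R}_{mn}}\Bigr)_0=\prod_{k=1}^N\Bigl[\frac{(Xt^{-k};q)}{(Xt^{-k-m};q)}\prod_{j=0}^{n-1}\Bigl(1-\frac{t^{k+m}}{q^jX}\Bigr)\Bigr],\qquad
\Bigl(\frac{S_N}{{\cal R}_{N0}}\Bigr)_0=\prod_{k=1}^N\frac{(Xt^{-k};q)}{(Xt^{-k-m}q^n;q)} .
$$

The second expression divided by the first is $\prod_{k,j}(-Xt^{-k-m}q^j)$, which is the monomial in Eq. (1.10). This proves Theorem 3.

Finally, take $N=0$ and $a_7=a_8=\sqrt{pq}$. Then $b_7b_8=pt$, so these two parameters cancel from both weights, and the other six satisfy Eq. (1.3) with $K=6$. The left-hand side of Eq. (1.10) equals one. This proves Theorem 1.

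## 3.4 Classical Limit

We close by relating these formulae to the weight (1.1). This section is formal: we do not justify the limit under the integral sign, and nothing above depends on it.

Take $p=0$ and $t=q^\rho$. Let $a_1,a_2,-a_3,-a_4$ be fixed powers of $q$, with $a_1a_2=q^{\alpha+1}$ and $a_3a_4=q^{\beta+1}$. Then $b_1b_2=t^{1-\alpha/\rho}$ and $b_3b_4=t^{1-\beta/\rho}$. The relation $a_rb_r=\sqrt{qt}$ is thus the solvability condition of Dotsenko & Fateev.

As $q\to1$, the integrand becomes proportional to (1.1), with $x=(2-z-z^{-1})/4$ and $y=(2-w-w^{-1})/4$. Up to normalization, Eq. (1.13) becomes

$$
\prod_{i=0}^{m-1}\frac{\Gamma((i+1)\rho-n)\Gamma(1-n+\alpha+i\rho)\Gamma(1-n+\beta+i\rho)}{\Gamma(2-n+\alpha+\beta+(m-1+i)\rho)}
\prod_{j=0}^{n-1}\frac{\Gamma\bigl(\frac{j+1}\rho\bigr)\Gamma\bigl(1+\frac{j-\alpha}\rho\bigr)\Gamma\bigl(1+\frac{j-\beta}\rho\bigr)}{\Gamma\bigl(2-2m+\frac{n-1+j-\alpha-\beta}\rho\bigr)} .
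$$

This is the DF product for both species on $[0,1]$. It differs from the form used in Ref. [3] by the sine factors which arise on moving the $y_j$ to $(1,\infty)$.

Both applications in Ref. [3] have $\rho=n/m$, that is, $T=1$. This point lies outside the range (1.6), so our formulae reach it only by meromorphic continuation. There $R_{mn}$ has a pole, from the factor $(t^{-m}q^n;t)^{-1}$, while the moment (2.9) has a zero. The cancellation between a divergent normalization and a vanishing moment, on which the calculations of Forrester & Zuk rest, thus has a counterpart before the limit $q\to1$ is taken.
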